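# SELF-DECOMPOSABLE ERRORS AND THE STRUCTURAL DIMENSION OF THE CENTRAL VARIANCE SUBSPACE

Claude

*Autonomous unpublished manuscript*

*Abstract:* We determine when the dimension of the central variance subspace (CVS) can be estimated consistently without a rate for estimating the mean. The setting is a location-scale regression with a known positive predictor density, a known error law, a square integrable mean, and a log-scale function that is bounded together with its first two derivatives. A consistent estimator exists if and only if the error law is not self-decomposable. Thus none exists for normal, Laplace, logistic or Student errors, even if the links are infinitely differentiable and the candidate matrix is consistently estimable. The failure occurs at one fixed distribution. We also find exactly which functions of the dimensions of the central subspace, the central mean subspace and the CVS are estimable. For self-decomposable errors, an Orlicz tail condition on the mean restores consistency precisely when the error violates that condition.

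*Key words and phrases:* Central variance subspace, consistency, heteroscedasticity, lower bound, self-decomposability, structural dimension.

## 1. Introduction

Sufficient dimension reduction replaces a predictor $X\in\mathbb R^p$ by a few linear combinations that retain some feature of the law of a response $Y$ given $X$. The *central subspace* (CS, Cook (1998)) retains the whole conditional law, and the *central mean subspace* (CMS, Cook and Li (2002)) retains the conditional mean. Zhu and Zhu (2009) introduced the *central variance subspace* (CVS), which retains the conditional variance. They estimated it by removing the mean and applying the outer product gradient method to the squared residuals. Semiparametric efficiency theory was later developed by Luo, Li and Yin (2014) and Ma and Zhu (2019).

Estimating the CVS requires its structural dimension. Rules for choosing a dimension include the Bayesian information criteria (BIC) of Zhu, Miao and Peng (2006) and Zhu and Zhu (2009), and the ladle estimator of Luo and Li (2016). Their consistency proofs use a known rate for an estimated candidate matrix. Zhu and Zhu (2009, Section 1) remark that consistency of the matrix estimator should be enough, for the CVS as for other subspaces. If so, no rate would be needed when the mean is removed. We ask whether any procedure can achieve this.

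It is well known that a rough mean can imitate variance. Wang, Brown, Cai and Levine (2008), Shen, Gao, Witten and Han (2020) and Aronow and Lopatto (2026) used this to bound the risk of variance estimation, and Kotekal and Kundu (2023) used it for tests of heteroscedasticity. These are minimax results, in which the unfavorable mean changes with the sample size. They do not decide whether a dimension can be recovered at every fixed law, which is what consistency of a BIC asserts. Impossibility at a fixed law has been proved for properties of densities (Devroye and Lugosi (2002)) and for conditional independence (Boeken, Skapinakis, Genin and Mooij (2026)). In our setting the dimensions of the CS and the CMS are always estimable, so the obstruction is specific to the variance.

Section 2 describes the location-scale model and states that, for a known error law, the obstruction is self-decomposability. To our knowledge this connection is new. Section 3 gives the lower bound. Section 4 gives the matching positive results, and some results for unknown error laws. Examples are in Section 5, and the conditions and proofs are in the Appendix.

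Several tools are borrowed. The selection rule is that of Dembo and Peres (1994), the diagonal construction is in the manner of Devroye and Lugosi (2002), and random means come from the minimax papers above. The semigroup in Appendix A.3 is due to Urbanik (1972). Identifying a noise level by excluding noise-like components from the signal is familiar in deconvolution (Matias (2002), Butucea and Matias (2005)). Jin, Mackey and Syrgkanis (2025) found a different advantage of non-normal noise in partially linear models.

## 2. The Model and Self-Decomposable Errors

We observe $n$ independent copies of $(X,Y)$, where

$$Y=\phi(X)+\sigma(X)\varepsilon. \tag{2.1}$$

Conditions C1–C4 in the Appendix are in force, except in Section 5.3. In brief, $X$ has a known positive density on $\mathbb R^p$, such as the standard normal. The error is independent of $X$, and its law $F$ has mean 0 and variance 1. The scale belongs, for some $L$, to the class $\Sigma_L$ in which $\log\sigma$ and its first two derivatives are bounded by $L$.

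The mean is subject only to a tail condition. Fix a convex $\Psi:[0,\infty)\to[0,\infty)$ with $\Psi(0)=0$ and $\Psi(u)\ge u^2$, and write

$$\|Z\|_\Psi=\inf\{K>0:E\Psi(|Z|/K)\le1\}.$$

We require $\|\phi(X)\|_\Psi<\infty$, and denote the resulting set of laws by $\mathcal P(F,\Psi)$. When $\Psi(u)=u^2$, the requirement is just $EY^2<\infty$, and we write $\mathcal P(F)$.

For a measurable function $h$, the vectors $u$ such that $h(\cdot+tu)=h$ almost everywhere, for every real $t$, form a subspace. Let $\mathcal S(h)$ be its orthogonal complement. By Fubini's theorem, $\mathcal S(h)$ is the smallest subspace $B$ for which $h(x)$ is almost everywhere a function of the projection $P_Bx$. In (2.1), the CMS is $\mathcal S(\phi)$, the CVS is $\mathcal S(\sigma)$, and the CS is their sum. We denote the three dimensions by $d_M$, $d_V$ and $d_C$, and call

$$r=\dim\{\mathcal S(\phi)\cap\mathcal S(\sigma)\}=d_M+d_V-d_C$$

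the *overlap*. Thus $0\le r\le d_M\le d_C\le p$.

An estimator of a discrete parameter is *consistent* on a set of laws if, at each law in the set, it is correct with probability tending to one. It is *strongly consistent* if, at each law, it is almost surely correct for all large $n$. No uniformity is required.

**Definition 2.1.** The law $F$ is *self-decomposable* if, for every $c\in(0,1)$, there is a variable $\xi$ independent of $\varepsilon$ such that $c\varepsilon+\xi$ has law $F$.

**Remark 1.** These laws form Lévy's class L. It contains the normal, Laplace, logistic, Student and gamma laws; see Steutel and van Harn (2004). Every nondegenerate member has a density (Sato (1999, Theorem 27.13)) and is unimodal (Yamazato (1978)).

**Theorem 1.** *For a known error law $F$, the following are equivalent:*

(a) *$d_V$ has a strongly consistent estimator on $\mathcal P(F)$;*

(b) *$d_V$ has a consistent estimator on the laws in $\mathcal P(F)$ for which $\phi$ and $\sigma$ are infinitely differentiable functions of $x_1$ alone;*

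(c) *$F$ is not self-decomposable.*

This follows from Theorems 2 and 4.

## 3. A Lower Bound at a Fixed Law

### 3.1. Testing the overlap

We allow the statistician to know the CMS, the CS and $L$. Fix $L>0$, and let $e_1,\ldots,e_p$ be the coordinate vectors. Let $\mathcal Q(m,d,r)$ consist of the laws in $\mathcal P(F,\Psi)$ for which $\phi$ and $\sigma$ are infinitely differentiable, $\sigma\in\Sigma_L$, the CMS is spanned by $e_1,\ldots,e_m$, the CS is spanned by $e_1,\ldots,e_d$, and the overlap is $r$. A test $T_n$ is a measurable function of the sample with values in $[0,1]$.

**Theorem 2.** *Suppose that $F$ is self-decomposable and $\|\varepsilon\|_\Psi<\infty$. Let $0\le r_0<r_1\le m\le d\le p$. Assume that $F$ is normal, or that $r_0\ge1$, or that $d=m$. Then every sequence of tests satisfies*

$$\sup_{P\in\mathcal Q(m,d,r_0)}\ \limsup_{n\to\infty}E_PT_n\ \ge\ \inf_{P\in\mathcal Q(m,d,r_1)}\ \liminf_{n\to\infty}E_PT_n. \tag{3.1}$$

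*Moreover, there is a single law in $\mathcal Q(m,d,r_0)$ at which the limit superior is at least the right side.*

Take $m=d=r_1=1$ and $r_0=0$. If a test detects every heteroscedastic law in this smooth single-index model, then its rejection probability has limit superior one at some fixed homoscedastic law.

**Remark 2.** The failure is not confined to rare sample sizes. Applying Theorem 2 to $n^{-1}\sum_{j\le n}T_j$ gives a homoscedastic law at which the average of the first $n$ rejection probabilities has limit superior one.

### 3.2. The candidate matrix and its rank

The candidate matrix of Zhu and Zhu (2009) is $\Delta_e=E[\nabla\sigma^2(X)\nabla\sigma^2(X)^T]$. Its column space is the CVS.

**Theorem 3.** *Fix a known $L>0$, and consider the laws in $\mathcal P(F,\Psi)$ with $\sigma\in\Sigma_L$.*

(a) *There is an estimator $\Delta_{en}$ that converges to $\Delta_e$ in probability at each of these laws.*

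(b) *Suppose that $F$ is self-decomposable and $\|\varepsilon\|_\Psi<\infty$. Then no estimator of the rank of $\Delta_e$ is consistent. For any estimator as in* (a) *and any positive $a_n\to0$, there is a law in $\mathcal Q(1,1,0)$ with $\Delta_e=0$ and $\limsup_nP(\|\Delta_{en}\|>a_n)=1$.*

Hence no choice of penalty turns a merely consistent matrix estimator into a consistent estimator of $d_V$. This does not contradict Theorem 4 of Zhu and Zhu (2009), which assumes a rate. It shows that the rate assumption cannot be replaced by consistency.

## 4. Determination of the Estimable Dimensions

### 4.1. Known error law

Let $I=1$ if $r=0$ and $d_C>d_M$, and let $I=0$ otherwise. Thus $I=1$ means that the regression is heteroscedastic and that the CVS meets the CMS only at the origin.

**Theorem 4.** *Let $F$ and $\Psi$ be known, and let $T$ be a function of $(d_M,d_V,d_C)$. On $\mathcal P(F,\Psi)$ the following hold.*

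(a) *If $F$ is not self-decomposable, or if $\|\varepsilon\|_\Psi=\infty$, then $T$ has a consistent estimator.*

(b) *If $F$ is self-decomposable and not normal, and $\|\varepsilon\|_\Psi<\infty$, then $T$ has a consistent estimator if and only if it is a function of $(d_M,d_C,I)$.*

(c) *If $F$ is normal and $\|\varepsilon\|_\Psi<\infty$, then $T$ has a consistent estimator if and only if it is a function of $(d_M,d_C)$.*

*Whenever a consistent estimator exists, a strongly consistent one exists.*

In every case, both ends of the interval

$$d_C-d_M\le d_V\le d_C$$

can be estimated. In case (c), no two values in this interval can be told apart. The estimators need neither continuity of $\phi$ nor knowledge of $L$. They are minimum distance rules, and we make no claim about their computational cost.

### 4.2. Unknown error law

**Theorem 5.** *Let $\mathcal P$ be the union of the sets $\mathcal P(F)$ over all $F$ with a finite fourth moment.*

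(a) *A function of $(d_M,d_V,d_C)$ has a consistent estimator on $\mathcal P$ if and only if it is a function of $(d_M,d_C)$.*

(b) *All three dimensions have strongly consistent estimators on the part of $\mathcal P$ where $\phi$ lies in a given countable union of compact subsets of $L^2(P_X)$.*

(c) *The same holds on the part of $\mathcal P$ where $F$ is sub-Gaussian and not normal. This includes all bounded errors.*

For standard normal $X$, the Hermite expansion shows that Sobolev balls are compact in $L^2(P_X)$. Part (b) then covers all means with $E\|\nabla\phi(X)\|^2<\infty$, that is, all means whose outer product gradient matrix exists. Its proof also applies to any known $F$. Theorem 2 therefore has to use means outside this class. They are infinitely differentiable, but oscillate increasingly fast in the tails of $X$.

## 5. Illustrative Examples

### 5.1. Error laws and tails

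Table 1 records some consequences of Theorem 4. Its first row uses Remark 1 and, for sub-Gaussian errors, Theorem 5(c).

Table 1. Existence of a consistent estimator of $d_V$ when $F$ is known.

| Error law, standardized | Condition on the mean | Exists |
|---|---|---|
| With an atom, or not unimodal, or sub-Gaussian and not normal | $E\phi^2<\infty$ | yes |
| Normal, Laplace, logistic, gamma | $E\phi^2<\infty$ | no |
| Normal | $E\exp(c\phi^2)<\infty$ for some $c>0$ | no |
| Normal | $E\exp(c\lvert\phi\rvert^q)<\infty$ for some $c>0$, with $q>2$ | yes |
| Student $t_\nu$, $\nu>2$ | $E\lvert\phi\rvert^q<\infty$, with $2\le q<\nu$ | no |
| Student $t_\nu$, $\nu>2$ | $E\lvert\phi\rvert^\nu<\infty$ | yes |

### 5.2. Configurations of the subspaces

In the simulations of Zhu and Zhu (2009), Model 1 has $(d_M,d_V,d_C)=(1,1,2)$ and Model 5 has $(1,2,2)$. Within $\mathcal P(F)$, these two configurations can be distinguished consistently if and only if $F$ is not normal.

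Their Model 2 and their proposed model for the horse mussel data have the configuration $(1,1,1)$. It can be distinguished from the homoscedastic configuration $(1,0,1)$ if and only if $F$ is not self-decomposable. These statements concern the configurations, and not the particular links used in that paper.

### 5.3. Bounded predictors and a parametric scale

If the mean need not be smooth, the obstruction appears with bounded predictors and a single scale parameter.

**Theorem 6.** *Let $X$ be uniform on $[0,1]^p$, and let $Y=\phi(X_1)+(1+\theta X_1)\varepsilon$, where $X_1$ is the first coordinate, $\phi\in L^2[0,1]$ and $\theta\in[0,1]$. Assume* C2 *with a known self-decomposable $F$. Then no test of $\theta=0$ against $\theta>0$ has error probability tending to zero at every law.*

## Appendix: Conditions and Proofs

### A.1. Conditions

(C1) $X$ has a known density $f$ that is positive almost everywhere on $\mathbb R^p$.

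(C2) $\varepsilon$ is independent of $X$, and its law is *standardized*: it has mean 0 and variance 1.

(C3) $\sigma\in\Sigma_L$ for some $L<\infty$. Here $\Sigma_L$ consists of the functions $e^\lambda$ with $|\lambda|\le L$, $\|\nabla\lambda\|\le L$, and $\nabla\lambda$ Lipschitz with constant $L$.

(C4) $\phi$ is measurable and $\|\phi(X)\|_\Psi<\infty$.

By the Arzelà–Ascoli theorem, $\Sigma_L$ is compact under locally uniform convergence of functions and gradients. We write $\|\cdot\|_2$ for the norm of $L^2(P_X)$ and $\psi$ for the characteristic function of $F$. Subspaces converge when their projections do. The law of $(X,Y)$ in (2.1) is denoted by $P_{\phi,\sigma}$.

### A.2. The lower bounds

Let $F$ be self-decomposable. For each $\tau\in[0,3]$, Definition 2.1 gives a law $\mu_\tau$ such that

$$\varepsilon+\xi\ \overset d=\ \sqrt{1+\tau}\,\varepsilon\qquad\text{when }\xi\sim\mu_\tau\text{ is independent of }\varepsilon. \tag{A.1}$$

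It has mean 0 and variance $\tau$, and it is $N(0,\tau)$ if $F$ is normal. Suppose that $K_0=2\|\varepsilon\|_\Psi$ is finite. Since $\xi=E(\varepsilon+\xi\mid\xi)$, Jensen's inequality gives $E\Psi(|\xi|/K_0)\le1$.

**Lemma 1.** *Let $X$ have any density, and let $u$ denote the first $k$ coordinates of $x$. Let $G\subset\mathbb R^k$ be bounded and open. Let $\tau:\mathbb R^k\to[0,3]$ be uniformly continuous on $G$ and zero outside $G$. Let $1\le\sigma_0\le2$, and assume that $F$ is normal or that $\sigma_0(x)=1$ whenever $u\in G$. Put $\sigma_1^2(x)=\sigma_0^2(x)+\tau(u)$.*

*For any $\phi$, $n$ and $\gamma>0$, there is a random infinitely differentiable function $h(u)$, with compact support in $G$, such that*

(i) *the mixture of $P_{\phi+h,\sigma_0}^n$ over $h$ is within $\gamma$ of $P_{\phi,\sigma_1}^n$ in total variation;*

(ii) *for each $u$, $Eh(u)^2\le\sup\tau$ and $E\Psi(|h(u)|/K_0)\le1$.*

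*Proof.* Consider the cubes $Q$ of the grid of mesh $1/N$ whose closures lie in $G$. Call the concentric cube of side $(1-1/N)/N$ the core of $Q$. Let $\chi_Q$ be smooth, with values in $[0,1]$, supported in the interior of $Q$, and equal to one on the core. Let $\tau_Q$ be the value of $\tau$ at the center. Draw independent $\xi_Q\sim\mu_{\tau_Q}$, and set $h=\sum_Q\xi_Q\chi_Q$. Then (ii) holds.

Keep $n$ fixed and let $N\to\infty$. The part of $G$ outside the cores has Lebesgue measure tending to zero. Since $X$ has a density, with probability tending to one every design point with $u\in G$ lies in a core, and no two lie in the same core.

Condition on such a design. Under the mixture the responses are independent. At a point with $u\notin G$, the response has the same law as under $P_{\phi,\sigma_1}$. At a point $x$ with $u$ in the core of $Q$, it has the law of

$$\phi(x)+\{\sigma_0^2(x)+\tau_Q\}^{1/2}\varepsilon.$$

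This follows from (A.1) if $\sigma_0(x)=1$, and from addition of variances if $F$ is normal. The displayed scale differs from $\sigma_1(x)\ge1$ by an amount that tends to zero uniformly. As $F$ has a density and dilation is continuous in $L^1$, the total variation distance for each response tends to zero uniformly. Summing over the $n$ responses proves (i) for large $N$. $\square$

**Proof of Theorem 2.** Let $\pi$ be the right side of (3.1).

*Step 1: the two scales.* Write

$$a=(x_1,\ldots,x_{r_0}),\qquad u=(x_1,\ldots,x_{r_1}),\qquad z=(x_{m+1},\ldots,x_d).$$

In each positive dimension, let $\omega$ be a nonzero smooth function with values in $[0,1]$ and support in the open unit ball. In dimension zero, put $\omega=0$. The gradients of $\omega$ span its whole domain, because a nonzero compactly supported function has no direction of invariance. For $R\ge3$, define

$$\phi_0(x)=\omega(x_1,\ldots,x_m),\qquad \sigma_0^2(x)=1+\eta\,\omega(a,z),\qquad \sigma_R^2(x)=\sigma_0^2(x)+\eta\,\omega(u-Re_1).$$

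Fix $\eta\in(0,1]$ so small that $\sigma_0$ and all the $\sigma_R$ belong to $\Sigma_L$. Let $G_R=\{u:\|u-Re_1\|<1\}$.

The space $\mathcal S(\sigma_0)$ is spanned by the coordinates $(a,z)$, and $\mathcal S(\sigma_R)$ by the coordinates $(u,z)$. Indeed, the two bumps in $\sigma_R^2$ have disjoint supports if $r_0\ge1$, and involve separate variables if $r_0=0$.

Let $\phi$ be any smooth function of $(x_1,\ldots,x_m)$ that satisfies C4 and equals $\phi_0$ where $x_1<2$. Then $P_{\phi,\sigma_0}\in\mathcal Q(m,d,r_0)$ and $P_{\phi,\sigma_R}\in\mathcal Q(m,d,r_1)$. If $r_0\ge1$ or $d=m$, then $\sigma_0=1$ when $u\in G_R$. Otherwise $F$ is normal. So Lemma 1 applies with $G=G_R$ and $\sigma_1=\sigma_R$.

*Step 2: induction.* Put $n_0=1$ and $R_0=0$. Given $\phi_{j-1}$, $n_{j-1}$ and $R_{j-1}$, choose $R_j\ge R_{j-1}+3$ so large that the probability $q_j$ of $\{u\in G_{R_j}\}$ is at most $4^{-j}/n_{j-1}$. The law $P_{\phi_{j-1},\sigma_{R_j}}$ belongs to $\mathcal Q(m,d,r_1)$. Hence there is $n_j>n_{j-1}$ such that $T_{n_j}$ has expectation at least $\pi-2^{-j}$ under this law.

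Apply Lemma 1 with $n=n_j$ and $\gamma=2^{-j}$. By (ii) and Markov's inequality, the random function satisfies

$$\int\Psi(|h|/K_0)\,dP_X\le2^jq_j\le2^{-j} \tag{A.2}$$

with probability at least $1-2^{-j}$. By (i), and because $0\le T_{n_j}\le1$, there is a realization $h_j$ satisfying (A.2) such that, with $\phi_j=\phi_{j-1}+h_j$,

$$E_{\phi_j,\sigma_0}T_{n_j}\ge\pi-3\cdot2^{-j}. \tag{A.3}$$

*Step 3: the limit.* Put $\phi=\phi_0+\sum_jh_j$. The sum is locally finite, so $\phi$ is smooth. The $h_j$ have disjoint supports, so (A.2) gives $\|\phi-\phi_0\|_\Psi\le K_0$. Thus $P_{\phi,\sigma_0}\in\mathcal Q(m,d,r_0)$.

Samples of size $n_j$ generated from $\phi$ and from $\phi_j$, with the same predictors and errors, agree unless a design point falls in some $G_{R_l}$ with $l>j$. This has probability at most $n_j\sum_{l>j}4^{-l}/n_{l-1}\le4^{-j}$. By (A.3), $\liminf_jE_{\phi,\sigma_0}T_{n_j}\ge\pi$. $\square$

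**Proof of Theorem 3.** Stone (1977) constructed nearest neighbor regression estimators that are consistent in $L^q$ whenever the response has a finite $q$th moment, $q\ge1$. Apply them to $Y$ with $q=2$ and to $Y^2$ with $q=1$. Subtracting the square of the first estimator from the second gives $\widehat V\to\sigma^2$ in $L^1(P_X)$, in probability.

From a countable dense subset of $\Sigma_L$, take the first $\hat\sigma$ for which the $L^1(P_X)$ distance between $\hat\sigma^2$ and $\widehat V$ is within $1/n$ of its infimum. Then $\hat\sigma^2\to\sigma^2$ in the same sense. The map $\sigma\mapsto\sigma^2\in L^1(P_X)$ is continuous and injective on the compact set $\Sigma_L$, so its inverse is continuous. By dominated convergence, $\Delta_e$ is continuous on $\Sigma_L$. Substituting $\hat\sigma$ in $\Delta_e$ proves (a).

For (b), use Theorem 2 with $m=d=r_1=1$ and $r_0=0$. Apply it first to the indicator that the estimated rank is positive, and then to the indicator of $\|\Delta_{en}\|>a_n$. $\square$

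**Proof of Theorem 6.** Suppose that $ET_n\to1$ at every law with $\theta>0$. Since $F$ has a density and translation is continuous in $L^1$, the total variation distance between $P_{\phi+h,1}$ and $P_{\phi,1}$ tends to zero as $\|h\|_2\to0$. This distance does not depend on $\phi$.

Start from $\phi_0=0$ and $n_0=1$. At stage $j$, choose $\theta_j\in(0,1]$ so small that $\|h\|_2^2\le3\cdot2^j\theta_j$ forces both $\|h\|_2\le2^{-j}$ and a distance of at most $4^{-j}/n_{j-1}$. Choose $n_j>n_{j-1}$ with $ET_{n_j}\ge1-2^{-j}$ under $(\phi_{j-1},\theta_j)$.

Apply Lemma 1 with $\Psi(u)=u^2$, $G=(0,1)$, $\sigma_0=1$, $\gamma=2^{-j}$, and $\tau(u)=(1+\theta_ju)^2-1\le3\theta_j$ on $G$. As in Step 2 above, some realization $h_j$ satisfies $\|h_j\|_2^2\le3\cdot2^j\theta_j$ and (A.3) with $\pi=1$.

The $\phi_j$ converge in $L^2$ to some $\phi$. By the triangle inequality, $P_{\phi,1}^{n_j}$ is within $4^{-j}$ of $P_{\phi_j,1}^{n_j}$. Hence $ET_{n_j}\to1$ under $P_{\phi,1}$, although $\theta=0$. $\square$

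### A.3. The positive results

We cover the model by countably many sets, and show that the parameter of interest is constant on the closure of each. The next lemma, essentially due to Dembo and Peres (1994), then gives an estimator.

**Lemma 2.** *Suppose that $\mathcal P=\bigcup_{j\ge1}\mathcal C_j$, and that a parameter $T$ is constant on the weak closure of each $\mathcal C_j$ within $\mathcal P$. Then $T$ has a strongly consistent estimator on $\mathcal P$.*

*Proof.* Let $\rho(P,Q)$ be the $L^2$ distance between the characteristic functions of $P$ and $Q$, with standard normal weight. It metrizes weak convergence. The empirical law $P_n$ satisfies $E\rho(P_n,P)^4=O(n^{-2})$. By the Borel–Cantelli lemma, almost surely $\rho(P_n,P)\le n^{-1/5}$ for all large $n$.

Select the first $j\le n$ with $\rho(P_n,\mathcal C_j)\le n^{-1/5}$, or $j=1$ if there is none, and report the value of $T$ on $\mathcal C_j$. Eventually this rule selects the first set whose closure contains $P$, because the finitely many earlier sets are at positive distance from $P$. $\square$

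**Lemma 3.** *Let $h_j$ and $h$ be uniformly bounded, with $E[w(X)h_j(X)]\to E[w(X)h(X)]$ for all bounded continuous $w$. If $\mathcal S(h_j)\subseteq B_j$ and $B_j\to B$, then $\mathcal S(h)\subseteq B$.*

*Proof.* By C1, the functions $wf$ are dense in $L^1(\mathbb R^p)$. Hence $\int gh_j\to\int gh$ for every integrable $g$. Given $u\perp B$, choose $u_j\perp B_j$ with $u_j\to u$. Then $\int g(x-u_j)h_j(x)\,dx=\int gh_j$. Continuity of translation in $L^1$ gives $\int g(x-u)h(x)\,dx=\int gh$, so $h(\cdot+u)=h$ almost everywhere. $\square$

Apply Lemma 3 to the arctangents of the components of a vector-valued function. Since the subspaces of a given dimension form a compact set, it follows that $\dim\mathcal S(h)$ is lower semicontinuous on $L^2(P_X)$.

**The covering.** Each model in Theorems 4 and 5 will be written as $\mathcal P=\bigcup_{K\ge1}\mathcal P_K$. In $\mathcal P_K$ we have $\sigma\in\Sigma_K$ and $\|\phi(X)\|_\Psi\le K$, and the error law lies in a weakly compact set $\mathcal F_K$ of standardized laws.

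Fix $P^*\in\mathcal P_K$, and mark its parameters by stars. By lower semicontinuity there is $\delta>0$ such that $\|g_1-\phi^*\|_2\le\delta$ and $\|g_2-\sigma^*\|_2\le2\delta$ imply

$$\dim\mathcal S(g_1)\ge d_M^*,\qquad\dim\mathcal S(g_2)\ge d_V^*,\qquad\dim\{\mathcal S(g_1)+\mathcal S(g_2)\}\ge d_C^*. \tag{A.4}$$

We may decrease $\delta$ as we wish. The *cell* centered at $P^*$ consists of the laws in $\mathcal P_K$ that have the same three dimensions as $P^*$ and satisfy $\|\phi-\phi^*\|_2<\delta$ and $\|\sigma-\sigma^*\|_2<\delta$. Since $L^2(P_X)$ is separable, countably many cells cover the laws with a given $K$ and given dimensions. Hence countably many cells cover $\mathcal P$.

**Lemma 4.** *Let $P\in\mathcal P$, with parameters $(\phi,\sigma,F)$, lie in the weak closure of this cell. Then there are $\sigma_0\in\Sigma_K$, a law $F_0\in\mathcal F_K$ with characteristic function $\psi_0$, and means $\phi_j$ from the cell such that $(X,\phi_j(X))$ converges in law to a pair $(X,U)$. Writing $\nu_x$ for the law of $U$ given $X=x$, and $\hat\nu_x$ for its characteristic function, the following hold.*

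(i) *$\|U\|_\Psi\le K$ and, for almost every $x$,*

$$e^{it\phi(x)}\psi(\sigma(x)t)=\hat\nu_x(t)\,\psi_0(\sigma_0(x)t)\qquad\text{for all real }t. \tag{A.5}$$

(ii) *For almost every $x$, $\nu_x$ has mean $\phi(x)$ and variance $\sigma^2(x)-\sigma_0^2(x)$. Also $\|\sigma-\sigma_0\|_2\le\delta$.*

(iii) *$d_M=d_M^*$, $d_C=d_C^*$ and $d_V\ge d_V^*$.*

(iv) *$\dim\mathcal S(\sigma_0)=d_V^*$ and $\dim\{\mathcal S(\phi)+\mathcal S(\sigma_0)\}=d_C^*$. Almost everywhere, $\nu_x$ depends only on the projection of $x$ onto $\mathcal S(\phi)$.*

*In particular, $d_V=d_V^*$ if $\sigma/\sigma_0$ is constant.*

*Proof.* Take laws in the cell, with parameters $(\phi_j,\sigma_j,F_j)$, that converge to $P$. Pass to a subsequence along which $\sigma_j\to\sigma_0$ in $\Sigma_K$, $F_j\to F_0$, and $(X,\phi_j(X))\to(X,U)$ in law. We may also assume that

$$\mathcal S(\sigma_j)\to A,\qquad\mathcal S(\phi_j)\to B,\qquad\mathcal S(\phi_j)+\mathcal S(\sigma_j)\to C.$$

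These limits have dimensions $d_V^*$, $d_M^*$ and $d_C^*$, and $A+B\subseteq C$.

Fatou's lemma gives $E\Psi(|U|/K)\le1$. The limit $P$ is the law of $(X,U+\sigma_0(X)\varepsilon_0)$, where $\varepsilon_0\sim F_0$ is independent of $(X,U)$. Comparing conditional laws gives (A.5), and comparing their first two moments gives the mean and variance of $\nu_x$.

For bounded continuous $g$, Fatou's lemma gives $\{E(U-g(X))^2\}^{1/2}\le\delta+\|g-\phi^*\|_2$. Letting $g\to\phi^*$, we obtain

$$\|\phi-\phi^*\|_2^2+E\{\sigma^2(X)-\sigma_0^2(X)\}=E\{U-\phi^*(X)\}^2\le\delta^2.$$

Since $\sigma\ge\sigma_0$, we have $(\sigma-\sigma_0)^2\le\sigma^2-\sigma_0^2$, which completes (ii). Also $\|\sigma_0-\sigma^*\|_2\le\delta$. Thus (A.4) applies to both $(\phi,\sigma)$ and $(\phi,\sigma_0)$.

Lemma 3, applied to $e^{it\phi_j}$ for rational $t$, shows that $\nu_x$ is a function of $P_Bx$. Applied to $\sigma_j$, it gives $\mathcal S(\sigma_0)\subseteq A$. By (ii), $\mathcal S(\phi)\subseteq B$ and $\mathcal S(\sigma)\subseteq A+B\subseteq C$. These inclusions and (A.4) prove (iii) and (iv). $\square$

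**Proof of Theorem 4.** Necessity in (b) and (c) follows from Theorem 2, because a consistent estimator of $T$ gives a consistent test between any two configurations on which $T$ differs.

For sufficiency, take $\mathcal F_K=\{F\}$, so that $\psi_0=\psi$. By Lemmas 2 and 4(iii), $(d_M,d_C)$ always has a strongly consistent estimator. This proves (c). Below, $P$ is a law in the closure of a cell, with the notation of Lemma 4.

*Part* (a), *when $F$ is not self-decomposable.* Let $D$ be the set of $c\in(0,1]$ such that $\varepsilon\overset d=c\varepsilon+\xi$ for some independent $\xi$. This set is closed under multiplication. It is also closed in $(0,1]$, since the variables $\xi$ have mean zero and variance at most one, and are therefore tight.

If 1 were an accumulation point of $D$, the powers of its elements would be dense in $(0,1]$, and $F$ would be self-decomposable. Hence $D\cap(c_0,1)=\emptyset$ for some $c_0\in(0,1)$. Choose the cells in $\mathcal P_K$ with $\delta<e^{-K}(1/c_0-1)$.

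By (A.5), the continuous function $c(x)=\sigma_0(x)/\sigma(x)$ takes values in $D$ almost everywhere. The open set $\{c_0<c<1\}$ is therefore empty. Since $\mathbb R^p$ is connected, either $c\equiv1$ or $c\le c_0$ everywhere. The second alternative gives $\sigma-\sigma_0\ge e^{-K}(1/c_0-1)>\delta$ everywhere, contrary to Lemma 4(ii). So $\sigma=\sigma_0$, all three dimensions are constant on the closure, and Lemma 2 applies.

*Part* (a), *when $\|\varepsilon\|_\Psi=\infty$.* By Lemma 4(i), $\nu_x$ has finite $\Psi$-norm for almost every $x$. Suppose that $c=\sigma_0/\sigma$ is less than one somewhere, and hence on an open set. Then (A.5) gives $\varepsilon\overset d=c\varepsilon+\xi$ for some $c<1$ and some $\xi$ with $\|\xi\|_\Psi<\infty$. Iterating, $\varepsilon\overset d=\sum_{j\ge0}c^j\xi_j$ for independent copies $\xi_j$ of $\xi$. Thus $\|\varepsilon\|_\Psi\le\|\xi\|_\Psi/(1-c)<\infty$, a contradiction. Again $\sigma=\sigma_0$, and Lemma 2 applies.

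*Part* (b). It suffices to show that $I$ is constant on the closure of each cell. If $r^*\ge1$ or $d_C^*=d_M^*$, then Lemma 4(iii) gives $I=0$.

Suppose instead that $r^*=0$ and $d_V^*\ge1$. By Lemma 4(iii) and (iv), $A=\mathcal S(\sigma_0)$ is nonzero and meets $B=\mathcal S(\phi)$ only at the origin. Hence $P_A(B^\perp)=A$, and $\sigma_0$ is nonconstant on every translate of $B^\perp$.

Take versions of $\phi(x)$ and $\nu_x$ that are constant on these translates. By Fubini's theorem and the continuity of $\sigma$ and $\sigma_0$, (A.5) holds at every point of almost every translate. Fix such a translate. On it, $\sigma^2-\sigma_0^2$ equals a constant $\tau\ge0$, while the range of $\sigma_0^2$ contains an open interval. For all $v$ in that interval,

$$\psi(\sqrt{v+\tau}\,t)=\chi(t)\,\psi(\sqrt v\,t),$$

where $\chi$ does not depend on $v$.

For small $t>0$, put $g(t)=\psi'(t)/\{t\psi(t)\}$. As $F$ is standardized, $g(t)\to-1$ when $t\to0$. Logarithmic differentiation in $v$ gives $g(\sqrt{v+\tau}\,t)=g(\sqrt v\,t)$. If $\tau>0$, there is thus a $c<1$ with $g(t)=g(ct)=g(c^2t)=\cdots$ for small $t$, so $g(t)=-1$. Then $\psi(t)=e^{-t^2/2}$ near zero, and $F$ has the moments of the normal law. This forces $F$ to be normal, contrary to assumption.

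Therefore $\tau=0$ on almost every translate, and $\sigma=\sigma_0$. So $d_V=d_V^*$ and $I=1$. Lemma 2 completes the proof. $\square$

**Proof of Theorem 5.** Here $\Psi(u)=u^2$.

For (a), let $\mathcal F_K$ consist of the standardized laws with fourth moment at most $K$. It is weakly compact by uniform integrability. Lemmas 2 and 4(iii) give sufficiency, and Theorem 4(c) gives necessity.

For (b), also require $\phi$ in $\mathcal P_K$ to lie in the union of the first $K$ compact sets. The $\phi_j$ of Lemma 4 then converge in $L^2(P_X)$ along a subsequence. So $U$ is a function of $X$, and Lemma 4(ii) gives $\sigma=\sigma_0$. Lemma 2 applies.

For (c), let $\mathcal F_K$ consist of the standardized laws that satisfy $Ee^{t\varepsilon}\le e^{Kt^2}$ for all real $t$ and are at Lévy distance at least $1/K$ from $N(0,1)$. This set is weakly compact. In Lemma 4, $\psi_0$ is entire of order at most two and $F_0$ is not normal. By Hadamard's factorization theorem, $\psi_0$ has a complex zero $z_0\ne0$.

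For almost every $x$, the law $\nu_x$ is a convolution factor of a sub-Gaussian law, so $\hat\nu_x$ is entire by Jensen's inequality. Thus (A.5) extends to complex $t$. Taking $t=z_0/\sigma_0(x)$ gives $\psi\{z_0\sigma(x)/\sigma_0(x)\}=0$ almost everywhere, and hence everywhere by continuity. The zeros of $\psi$ are isolated, so $\sigma/\sigma_0$ is constant. Lemmas 4 and 2 finish the proof. $\square$

## References

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Boeken, P., Skapinakis, E., Genin, K. and Mooij, J. M. (2026). Topological criteria for hypothesis testing with finite-precision measurements. Preprint.

Butucea, C. and Matias, C. (2005). Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. *Bernoulli* **11**, 309-340.

Cook, R. D. (1998). *Regression Graphics*. Wiley, New York.

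Cook, R. D. and Li, B. (2002). Dimension reduction for conditional mean in regression. *Ann. Statist.* **30**, 455-474.

Dembo, A. and Peres, Y. (1994). A topological criterion for hypothesis testing. *Ann. Statist.* **22**, 106-117.

Devroye, L. and Lugosi, G. (2002). Almost sure classification of densities. *J. Nonparametr. Stat.* **14**, 675-698.

Jin, J., Mackey, L. and Syrgkanis, V. (2025). It's hard to be normal: The impact of noise on structure-agnostic estimation. arXiv:2507.02275.

Kotekal, S. and Kundu, S. (2023). Optimal heteroskedasticity testing in nonparametric regression. arXiv:2310.12424.

Luo, W. and Li, B. (2016). Combining eigenvalues and variation of eigenvectors for order determination. *Biometrika* **103**, 875-887.

Luo, W., Li, B. and Yin, X. (2014). On efficient dimension reduction with respect to a statistical functional of interest. *Ann. Statist.* **42**, 382-412.

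Ma, Y. and Zhu, L. P. (2019). Semiparametric estimation and inference of variance function with large dimensional covariates. *Statist. Sinica* **29**, 567-588.

Matias, C. (2002). Semiparametric deconvolution with unknown noise variance. *ESAIM Probab. Stat.* **6**, 271-292.

Sato, K. (1999). *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press, Cambridge.

Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.* **48**, 3589-3618.

Steutel, F. W. and van Harn, K. (2004). *Infinite Divisibility of Probability Distributions on the Real Line*. Marcel Dekker, New York.

Stone, C. J. (1977). Consistent nonparametric regression (with discussion). *Ann. Statist.* **5**, 595-645.

Urbanik, K. (1972). Lévy's probability measures on Euclidean spaces. *Studia Math.* **44**, 119-148.

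Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.* **36**, 646-664.

Yamazato, M. (1978). Unimodality of infinitely divisible distribution functions of class L. *Ann. Probab.* **6**, 523-531.

Zhu, L. P. and Zhu, L. X. (2009). Dimension reduction for conditional variance in regressions. *Statist. Sinica* **19**, 869-883.

Zhu, L. X., Miao, B. Q. and Peng, H. (2006). On sliced inverse regression with high-dimensional covariates. *J. Amer. Statist. Assoc.* **101**, 630-643.
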